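# The Power of Contractive Noisy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy amplification by iteration applies when each user updates a shared state by a contraction and adds noise. The standard example is noisy stochastic gradient descent (SGD) on a convex loss. We ask which statistical tasks can be solved in this form at all. We show that contractivity costs only a polynomial factor in the number of users: every statistical query algorithm, and hence every sequential locally private protocol, can be simulated by repeating one contractive update with Gaussian noise of fixed scale.

Convexity costs far more. We give a learning problem with a $k$-bit secret and random classification noise that a contractive iteration solves with $\mathrm{poly}(k)$ users, while noisy SGD with the best convex losses, in any dimension, needs $2^{\Theta(\sqrt k)}$. The same problem shows that stochastic convex minimization is not complete for statistical queries, although solving a stochastic bilinear game is.

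## 1 Introduction

The privacy of an algorithm can be much better than that of its individual steps. Feldman, Mironov, Talwar and Thakurta [FMTT18] proved this for the *contractive noisy iteration*
$$X_t=\psi_t(X_{t-1},x_t)+Z_t .$$
Here $x_t$ is the record of user $t$, each map $\psi_t(\cdot,x)$ is 1-Lipschitz, and $Z_t$ is Gaussian. If only $X_n$ is released, the Rényi privacy loss of user $t$ is her local privacy loss divided by $n-t+1$.

Their theorem allows arbitrary contractions, but all their applications use projected gradient steps on convex losses. This suggests two questions. What can a contractive noisy iteration compute? Can it compute anything that convex SGD cannot?

Contractivity appears to rule out long adaptive computations. An adaptive algorithm turns a small difference in one estimate into a completely different next question, whereas a contraction never enlarges a difference. One can restore contractivity by writing each answer at a smaller scale than the previous one, but then noise swamps the answers after logarithmically many rounds. Our first result shows that this obstacle can be avoided.

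**Theorem 1 (Informal).** *An algorithm that makes $N$ adaptive statistical queries of tolerance $\tau$ can be simulated by a contractive noisy iteration with local privacy parameter $\varepsilon$, using $\mathrm{poly}(N/\tau)/\varepsilon^2$ users and dimension $\mathrm{poly}(N/\tau)$. All users apply the same update rule.*

The construction compares two candidate transcripts at the first query on which they disagree. This comparison is skew-symmetric, so it generates rotations, and rotations carry information from one round to the next without expanding or damping the state. A random projection and an extension theorem then put the dynamics in a dimension small enough to tolerate the noise.

For gradient steps the obstacle is real.

**Theorem 2 (Informal).** *There is a learning problem with a $k$-bit secret that a contractive noisy iteration solves with $\mathrm{poly}(k)$ users, but on which locally private noisy SGD with convex $\beta$-smooth losses and step size at most $1/\beta$ needs $2^{\Theta(\sqrt k)}$ users. The lower bound holds for every dimension, every sequence of losses and projections, and every decoding of the last iterate.*

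A convex gradient can depend on the state only by also damping it. In our problem most labels are random, and these cause damping while carrying no information. We couple runs that have access to longer and longer prefixes of the secret, and show that the energy dissipated between two runs decreases geometrically with the length of the prefix they share.

We derive two further results.

**Convex relaxations.** At noise rate $\nu$, no convex Lipschitz program on the unit ball has approximate minimizers that determine the secret, unless its accuracy is $\mathrm{poly}(k)\,2^{-\Omega(\sqrt{\nu k})}$. This statement involves neither privacy nor a particular solver. It is tight for $\nu$ bounded away from $1/2$.

**The largest step size.** Gradient steps are contractive for step sizes $\eta\le 2/\beta$. The separation persists for $\eta\le(2-\gamma)/\beta$ with any inverse-polynomial $\gamma$, even if data-independent contractions are allowed between steps. At $\eta=2/\beta$ the same model reproduces every contractive iteration.

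These results concern sample complexity. The maps in Theorem 1 are not claimed to be efficiently computable, the polynomial overhead is large, and we claim no advantage over a trusted curator. Theorem 2 is proved for a constant noise rate close to $1/2$. We do not know whether it holds at every constant rate.

**Organization.** Section 2 contains definitions and standard tools. Section 3 proves the simulation theorem, and Section 4 the lower bound for noisy SGD. Section 5 treats convex relaxations, the matching upper bound, and the largest step size.

### 1.1 Related Work

Later work on amplification by iteration sharpened its bounds and extended them to further algorithms [BBGG19, FKT20, AT22, BSA24], including general noisy fixed-point methods [CBB23]. To our knowledge, the class of problems that such iterations can solve has not been determined.

Kasiviswanathan et al. [KLNRS11] showed that local privacy is polynomially equivalent to the statistical query (SQ) model of Kearns [Kea98]. Abbe et al. [AKMSS21] simulate SQ algorithms by gradient descent on non-convex models, with no requirement that the updates be contractive. In the other direction, convex optimization can be carried out with statistical queries, so SQ lower bounds rule out convex relaxations [FPV15, FGV17]. That method cannot apply to our problem, which is easy for statistical queries. Dagan and Feldman [DF20] showed that locally private convex optimization requires interaction. Our results show that it does not capture the full power of interaction.

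Long and Servedio [LS10] showed that random classification noise defeats convex potential boosters. Their example can be circumvented by changing the model class [MNW23]. Our bounds allow the parameterization, the loss and the decoder to be designed for the problem.

| Protocol | Users for noisy prefix parity | Simulates all SQ algorithms |
|---|---|---|
| Locally private [KLNRS11] | $\tilde O(k^3)$ | yes |
| Contractive (this work) | $O(k^9)$ | yes |
| Convex gradient, $\eta=2/\beta$ (this work) | $O(k^9)$ | yes |
| Convex gradient, $\eta\le1/\beta$ (this work) | $2^{\Theta(\sqrt k)}$ | no |

*Table 1. Bounds for $\varepsilon=1$ and $\nu=0.497$. The last column allows polynomial overhead. Gradient protocols are as in Definition 9.*

Several ingredients are borrowed. Checking a first disagreement is familiar from refereed games and debate [FK97, BIP24], and randomly rounding SQ answers from replicable learning [ILPS22]. Our hard problem is a many-round relative of masked parity [KLNRS11]. Comparing gradients with those at an anchor point follows variance reduction [JZ13]. Section 5.1 turns the analysis of relatively smooth minimization [LFN18], as used in statistical preconditioning [HXBBM20], into a lower bound.

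## 2 Preliminaries

The record space $\mathcal X$ is finite, and records are drawn independently from an unknown distribution $P$. Norms are Euclidean, "contraction" means 1-Lipschitz, and $\Pi_{\mathcal K}$ is the projection onto a closed convex set $\mathcal K$.

### 2.1 Convexity and Geometry

A map $g$ is *$c$-cocoercive* if $\langle g(u)-g(v),u-v\rangle\ge c\|g(u)-g(v)\|^2$ for all $u,v$. In that case $\mathrm{id}-\eta g$ is a contraction for $0\le\eta\le2c$.

**Proposition 3.** *Let $f\colon\mathbb R^d\to\mathbb R$ be convex and $\beta$-smooth. Put $g=\nabla f$ and $S(u,v)=\langle g(u)-g(v),u-v\rangle$. For all $u,v,o$,*
$$\|g(u)-g(v)\|^2\le\beta S(u,v),\tag{1}$$
$$\langle g(u)-g(o),v-u\rangle\le S(v,o).\tag{2}$$

Inequality (1) is standard [Nes04, Theorem 2.1.5]. Inequality (2) follows by summing $\langle g(y),y'-y\rangle\le f(y')-f(y)$ around the cycle $u\to v\to o\to u$. General cocoercive maps need not satisfy (2).

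We need two extension results. The first is Bauschke's theorem on firmly nonexpansive maps, rescaled. The second is proved in Appendix A.

**Proposition 4 ([Bau07]).** *A $c$-cocoercive map from a nonempty subset of $\mathbb R^d$ to $\mathbb R^d$ has a $c$-cocoercive extension to $\mathbb R^d$ with values in the closed convex hull of its original range.*

**Proposition 5 (cf. [THG17]).** *Suppose a family of triples $(\omega_a,g_a,h_a)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfies*
$$h_b\ge h_a+\langle g_a,\omega_b-\omega_a\rangle+\tfrac1{2\beta}\|g_a-g_b\|^2\quad\text{for all }a,b.$$
*Then some convex $\beta$-smooth $f$ on $\mathbb R^d$ has $\nabla f(\omega_a)=g_a$ for all $a$, and $\|\nabla f\|\le\sup_a\|g_a\|$ everywhere.*

We also use Gaussian subspace embeddings and Talagrand's transport inequality.

**Proposition 6 (see [Woo14]).** *Given $\theta\in(0,1)$ and $M$ subspaces of dimension at most $q$, there is a linear map $\Phi$ into dimension $O((q+\log M)/\theta^2)$ such that $|\langle\Phi y,\Phi y'\rangle-\langle y,y'\rangle|\le\theta\|y\|\|y'\|$ whenever $y,y'$ lie in the same subspace.*

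**Proposition 7 ([OV00]).** *If $R$ has density $e^{-V}$ on $\mathbb R^d$ with $\nabla^2V\succeq cI$ and $c>0$, then $W_2^2(R',R)\le(2/c)\,\mathrm{KL}(R'\|R)$ for every distribution $R'$.*

### 2.2 Statistical Queries and Contractive Protocols

A *statistical query* of tolerance $\tau\in(0,1]$ is a function $\phi\colon\mathcal X\to[-1,1]$. A valid answer is any number within $\tau$ of $\mathbb E_P\phi$. An SQ algorithm chooses its queries adaptively and must succeed with any valid answers.

**Definition 8 (Contractive protocol).** An *$\varepsilon$-contractive protocol* with $n$ users consists of a point $X_0\in\mathbb R^d$, a scale $\sigma>0$, and contractions $\psi_t(\cdot,x)$ of $\mathbb R^d$ satisfying
$$\|\psi_t(w,x)-\psi_t(w,x')\|\le\varepsilon\sigma\quad\text{for all }t,w,x,x'.$$
It computes $X_t=\psi_t(X_{t-1},x_t)+Z_t$ with independent $Z_t\sim\mathcal N(0,\sigma^2I_d)$, and outputs an arbitrary function of $X_n$. All choices may depend on public coins.

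Throughout, $\varepsilon\in(0,1]$. Each step is locally $(\alpha,\alpha\varepsilon^2/2)$-Rényi differentially private. By [FMTT18, Theorem 22], the output is $\big(\alpha,\frac{\alpha\varepsilon^2}{2(n-t+1)}\big)$-Rényi differentially private for user $t$.

**Definition 9 (Gradient protocol).** A contractive protocol is a *gradient protocol with gap $\gamma\in[0,1]$* if
$$\psi_t(w,x)=\pi_t(w)-\nabla f_t(\pi_t(w),x),$$
where $\pi_t$ is a contraction that does not depend on the data, and each $f_t(\cdot,x)$ is convex and $(2-\gamma)$-smooth on $\mathbb R^d$.

The step size is absorbed into $f_t$. The definition covers the projected noisy SGD of [FMTT18] with $\eta\le(2-\gamma)/\beta$. Its variants with random stopping or skipping are covered after conditioning on the number of steps.

### 2.3 Noisy Prefix Parity

For $c\in\{0,1\}^i$ and $z\in\{\pm1\}^k$, write $\chi_c(z)=\prod_{l\le i}z_l^{c_l}$.

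**Definition 10.** Let $\nu\in[0,1/2)$ and $s\in\{0,1\}^k$. A record $x=(i,z,y)$ from $P_s$ has independent uniform $i\in[k]$ and $z\in\{\pm1\}^k$. Its label $y$ is $\chi_{s_{\le i}}(z)$, flipped with probability $\nu$. A protocol *solves noisy prefix parity* if, for every $s$, it outputs $s$ with probability at least $2/3$.

Put $p=1-2\nu$. Let $U_i$ be uniform on the records with first entry $i$, and let $Q_{i,s}$ be uniform on those that also have $y=\chi_{s_{\le i}}(z)$. Then
$$P_s=\frac1k\sum_i\big((1-p)U_i+pQ_{i,s}\big),\qquad \frac{dQ_{i,s}}{dU_i}=1+y\chi_{s_{\le i}}(z)\le2 .$$
Let $P_s^{[l]}$ be obtained by replacing $Q_{i,s}$ with $U_i$ for all $i>l$. It depends only on $s_{\le l}$.

**Lemma 11.** *Let $h$ map $\mathcal X$ to a Hilbert space. Fix $s_{\le l}$ and let the other bits of $s$ be uniform. For $i>l$,*
$$\mathbb E_s\big\|\mathbb E_{Q_{i,s}}h-\mathbb E_{U_i}h\big\|^2\le2^{l-i}\,\mathbb E_{U_i}\|h-\mathbb E_{U_i}h\|^2 .$$

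*Proof.* The difference equals $\mathbb E_{U_i}[h\cdot y\chi_{s_{\le i}}(z)]$. The $2^{i-l}$ possible multipliers are orthonormal and have mean zero under $U_i$. Apply Bessel's inequality. ∎

## 3 Simulation by Contraction

We first show that a contractive iteration can find a candidate that wins all its pairwise comparisons, provided the comparisons are inner products of short vectors. We then put SQ algorithms in this form.

### 3.1 The Embedding Lemma

**Definition 12 (Comparison scheme).** A *comparison scheme of size $q\ge1$* consists of at most $2^q$ candidates $a$, with vectors $v_a$ and $u_a(x)$ in the unit ball of a Euclidean space. For each $a$, the vectors $u_a(x)$, $x\in\mathcal X$, span at most $q$ dimensions. The payoffs $G_x(a,b)=\langle u_a(x),v_b-v_a\rangle$ must satisfy
$$G_x(a,b)+G_x(b,a)\le0 .$$
The scheme *has a potential* if $G_x(a,b)\le h_b(x)-h_a(x)$ for some numbers $h_a(x)$. Candidate $a$ *wins under $P$ with margin $\mu$* if $\mathbb E_PG_x(a,b)\ge\mu$ for all $b\ne a$.

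The ambient dimension of a scheme may be exponential in $q$, which is too large for isotropic noise. The next lemma reduces it.

**Lemma 13 (Embedding Lemma).** *For every scheme of size $q$ and $\mu\in(0,1]$, there are $d=O(q/\mu^2)$, points $\omega_a\in\mathbb R^d$ with convex hull $\mathcal K$, and a map $g\colon\mathbb R^d\times\mathcal X\to\mathbb R^d$ such that:*

1. *$1\le\|\omega_a-\omega_b\|\le3$ for $a\ne b$.*
2. *Each $g(\cdot,x)$ is $(\mu/32)$-cocoercive, and $\|g\|\le2$.*
3. *If $a$ wins under $P$ with margin $\mu$, then $\langle\mathbb E_Pg(\omega_a,x),w-\omega_a\rangle\ge\frac\mu{12}\|w-\omega_a\|$ for all $w\in\mathcal K$.*

*If the scheme has a potential, each $g(\cdot,x)$ can be chosen as the gradient of a convex $(32/\mu)$-smooth function.*

*Proof.* Take new orthonormal vectors $e_a$, and set $v_a'=(v_a,e_a)$ and $u_a'(x)=(u_a(x),\frac\mu2e_a)$. For $a\ne b$,
$$\langle u_a'(x),v_b'-v_a'\rangle=G_x(a,b)-\tfrac\mu2,\qquad \|u_a'(x)\|^2\le\tfrac54,\qquad2\le\|v_a'-v_b'\|^2\le6 .$$
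For each pair $(a,b)$, the vectors $v_a'$, $v_b'$ and all the $u_a'(x)$ span at most $q+3$ dimensions. Apply Proposition 6 to these subspaces with $\theta=\mu/12$. Set $\omega_a=\Phi v_a'$ and $g_a(x)=\Phi u_a'(x)$. Then item 1 holds, $\|g_a(x)\|\le2$, and
$$G_x(a,b)-\tfrac{3\mu}4\le\langle g_a(x),\omega_b-\omega_a\rangle\le G_x(a,b)-\tfrac\mu4 .\tag{3}$$

Adding the upper bounds for $(a,b)$ and $(b,a)$ gives
$$\langle g_a(x)-g_b(x),\omega_a-\omega_b\rangle\ge\tfrac\mu2\ge\tfrac\mu{32}\|g_a(x)-g_b(x)\|^2 .$$
For each $x$, extend $\omega_a\mapsto g_a(x)$ by Proposition 4. This proves item 2. If there is a potential, the upper bound in (3) gives the hypothesis of Proposition 5 with $\beta=32/\mu$. We then use that extension instead, and it is cocoercive by (1).

If $a$ wins, the lower bound in (3) gives $\langle\mathbb E_Pg_a(x),\omega_b-\omega_a\rangle\ge\mu/4\ge\frac\mu{12}\|\omega_b-\omega_a\|$ for $b\neq a$. Taking convex combinations proves item 3. ∎

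**Lemma 14.** *For every scheme of size $q$ and $\mu,\delta\in(0,1]$, there is an $\varepsilon$-contractive protocol in dimension $O(q/\mu^2)$ with*
$$n=O\!\left(\frac{q\log(2/\delta)}{\mu^4\varepsilon^2\delta}\right)$$
*users and a single update rule that outputs the winner with probability at least $1-\delta$, whenever some candidate wins with margin $\mu$. If the scheme has a potential, the protocol is projected noisy SGD on a convex loss with $\eta\le1/\beta$.*

*Proof.* In the notation of Lemma 13, start in $\mathcal K$ and take
$$\psi(w,x)=\Pi_{\mathcal K}(w)-\eta\,g(\Pi_{\mathcal K}(w),x),\qquad\eta=\frac{\delta\mu\varepsilon^2}{2880\,d},\qquad\sigma=\frac{4\eta}\varepsilon .$$
Since $\eta\le\mu/32$, item 2 shows that this is an $\varepsilon$-contractive protocol, and in the potential case $\eta\le1/\beta$.

Let $a$ be the winner. For $w\in\mathcal K$, cocoercivity and items 3 and 1 give
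$$\langle\mathbb E_Pg(w,x),w-\omega_a\rangle\ge\langle\mathbb E_Pg(\omega_a,x),w-\omega_a\rangle\ge\tfrac\mu{36}\|w-\omega_a\|^2 .$$
Hence $r_t=\mathbb E\|\Pi_{\mathcal K}(X_t)-\omega_a\|^2$ satisfies $r_t\le(1-\eta\mu/18)\,r_{t-1}+20\eta^2d/\varepsilon^2$. It follows that
$$r_n\le9e^{-n\eta\mu/18}+\frac{360\,\eta d}{\mu\varepsilon^2}\le\frac\delta4\qquad\text{for }n\ge\frac{18}{\eta\mu}\ln\frac{72}\delta .$$
By Markov's inequality, $\Pi_{\mathcal K}(X_n)$ is at distance less than $1/2$ from $\omega_a$ with probability at least $1-\delta$. Output the candidate whose point is nearest. ∎

### 3.2 The First Disagreement

A *comparison tree* of depth $k$ assigns a function $\phi_c\colon\mathcal X\to[-1,1]$ to each binary string $c$ of length less than $k$. We say that $P$ *follows the path* $a\in\{0,1\}^k$ *with margin* $\tau$ if $(-1)^{a_i}\mathbb E_P\phi_{a_{<i}}\ge\tau$ for all $i$. Nothing is assumed about nodes off this path.

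**Lemma 15.** *Every comparison tree of depth $k$ has a scheme of size $k$ with candidates $\{0,1\}^k$ such that, if $P$ follows $a$ with margin $\tau$, then $a$ wins with margin $\tau/k$.*

*Proof.* Take orthonormal vectors $e_c$ indexed by the nonempty strings of length at most $k$. Define a linear map $A_x$ by
$$A_xe_{c0}=\phi_c(x)\,e_{c1},\qquad A_xe_{c1}=-\phi_c(x)\,e_{c0}.$$
It is skew-symmetric and has norm at most one. Set $v_a=k^{-1/2}\sum_{i=1}^ke_{a_{\le i}}$ and $u_a(x)=A_xv_a$.

The vector $u_a(x)$ is supported on the $k$ siblings of the nodes on the path $a$. In particular it is orthogonal to $v_a$. A path $b\ne a$ contains exactly one of these siblings, at the first index $i$ with $b_i\ne a_i$. Therefore
$$G_x(a,b)=\tfrac1k(-1)^{a_i}\phi_{a_{<i}}(x)=-G_x(b,a).$$
Taking expectations gives the margin. ∎

### 3.3 Universality of Contractive Noisy Iteration

**Theorem 16.** *Let $\mathcal B$ be an algorithm that makes at most $N$ statistical queries of tolerance $\tau$, and let $\delta\in(0,1)$. There is an $\varepsilon$-contractive protocol with a single update rule,*
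$$n=\tilde O\!\left(\frac{N^9}{\tau^4\varepsilon^2\delta^5}\right)\quad\text{and}\quad d=\tilde O\!\left(\frac{N^5}{\tau^2\delta^2}\right),$$
*whose output, for every $P$, equals with probability at least $1-\delta$ the output of $\mathcal B$ under a valid oracle chosen independently of the coins of $\mathcal B$.*

*Proof.* Use public coins to fix the coins of $\mathcal B$ and, for each $j\le N$, an independent uniformly shifted grid of spacing $\tau$. Consider the valid oracle that rounds the mean of the $j$th query down to the $j$th grid.

Binary search finds this answer to a query $\phi$ from the signs of $O(\log(2/\tau))$ means $\mathbb E_P(\phi-\theta)/2$, where $\theta\in[-1,1]$ is a grid point. The whole interaction is therefore a comparison tree of depth $k=O(N\log(2/\tau))$, padded with the constant function $1$ where necessary. The tree does not depend on $P$.

The $j$th query is independent of the $j$th shift. Its mean is thus within $\delta\tau/(4N)$ of its grid with probability at most $\delta/(2N)$. So with probability at least $1-\delta/2$, the distribution $P$ follows the path describing the interaction with margin $\delta\tau/(8N)$.

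Apply Lemmas 15 and 14 with $\mu=\delta\tau/(8Nk)$ and failure probability $\delta/2$. Return the output of $\mathcal B$ on the recovered path. ∎

**Corollary 17.**

*(a) On i.i.d. records, any sequential protocol in which each of $N$ users applies one $1$-differentially private randomizer can be simulated, to total variation $\delta$, by an $\varepsilon$-contractive protocol with $\mathrm{poly}(N/\delta)/\varepsilon^2$ users.*

*(b) An $\varepsilon$-contractive protocol solves noisy prefix parity with $O(k^9/(p^4\varepsilon^2))$ users.*

*Proof.* For (a), [KLNRS11] simulates the protocol to total variation $\delta/3$ with an expected $O(N)$ queries of tolerance $\Omega(\delta/N)$. Stop that simulation after $O(N/\delta)$ queries and apply Theorem 16.

For (b), take $\phi_c(i,z,y)=\frac12\mathbf 1[i=|c|+1]\,y\,(\chi_{c0}(z)-\chi_{c1}(z))$. Then $P_s$ follows $s$ with margin $p/(2k)$. Apply Lemmas 15 and 14. ∎

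## 4 Lower Bounds for Noisy Stochastic Gradient Descent

At constant $\varepsilon$, a noisy gradient carries information through its entire distribution, so it is not enough to track expected gradients. We begin with a one-step estimate that controls the whole distribution and does not depend on the dimension.

**Lemma 18.** *Let the range of $h\colon\mathcal X\to\mathbb R^d$ have diameter at most one. Let $M_Q$ and $M_U$ be the laws of $h(x)+\mathcal N(0,I_d)$ for $x\sim Q_{i,s}$ and $x\sim U_i$. Then $W_2(M_Q,M_U)\le1$. If $s_{\le l}$ is fixed, the other bits are uniform, and $i>l$, then*
$$\mathbb E_sW_2^2(M_Q,M_U)\le5\cdot2^{l-i},\qquad\mathbb E_s\mathrm{TV}^2(M_Q,M_U)\le2^{l-i}.$$

*Proof.* The first claim follows by using the same Gaussian on both sides. Let $\varphi_x$ be the density of $\mathcal N(h(x),I_d)$, and let $\bar\varphi=\mathbb E_{U_i}\varphi_x$. Apply Lemma 11 to the map $x\mapsto\varphi_x\in L^2(1/\bar\varphi)$, and then use $1/\bar\varphi\le\mathbb E_{x'\sim U_i}[1/\varphi_{x'}]$:
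$$\mathbb E_s\chi^2(M_Q\|M_U)\le2^{l-i}\Big(\mathbb E_{x,x'\sim U_i}\int\frac{\varphi_x^2}{\varphi_{x'}}-1\Big)\le(e-1)\,2^{l-i}.$$
The last step holds because the integral equals $e^{\|h(x)-h(x')\|^2}$. Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality gives the bound on total variation.

The matrix $-\nabla^2\log\bar\varphi$ equals $I$ minus the posterior covariance of $h(x)$. The diameter assumption bounds that covariance by $I/4$. Proposition 7 now gives $W_2^2\le\frac83\mathrm{KL}$, and $\frac83(e-1)<5$. ∎

### 4.1 Coupled Runs

Let $k=m^2$ with $m\ge3$, and divide $[k]$ into $m$ consecutive blocks of length $m$. Put $\kappa=\sqrt{5\cdot2^{-m}}\le1$. Fix a gradient protocol with gap $\gamma>0$, fix its public coins, and rescale space so that $\sigma=1$. Let $s$ be uniform.

We couple $m+1$ runs $X^0,\dots,X^m$ with a common starting point. Write $W_t^j=\pi_t(X_{t-1}^j)$ and, within step $t$, write $g=\nabla f_t$. At each point $W_t^j$, the range of $x\mapsto g(W_t^j,x)$ has diameter at most one.

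At step $t$, independently draw a uniform $i\in[k]$ and a bit $\xi$ with mean $p$. Let $b$ be the block containing $i$.

- If $\xi=0$, all runs use the same record and noise $(x,Z)\sim U_i\otimes\mathcal N(0,I_d)$.
- If $\xi=1$, the runs $j<b$ use $(x,Z)\sim U_i\otimes\mathcal N(0,I_d)$, and the runs $j\ge b$ use $(x',Z')\sim Q_{i,s}\otimes\mathcal N(0,I_d)$.

In the second case, the two pairs are coupled at the *anchor* $c=W_t^{\max(b-2,0)}$. We draw the vectors $Z-g(c,x)$ and $Z'-g(c,x')$ from a $W_2$-optimal coupling of their laws. We then draw each pair from its conditional law given its vector. Set
$$\Delta=\big(Z'-g(c,x')\big)-\big(Z-g(c,x)\big).$$

Given $s$ and the past of all runs, run $j$ receives a pair with law $P_s^{[jm]}\otimes\mathcal N(0,I_d)$. It is therefore an execution of the protocol on $P_s^{[jm]}$, and run $m$ is the true execution. In particular, **given $s_{\le jm}$, the point $W_t^j$ is independent of the remaining bits of $s$.**

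Let $\theta_i(w)=\mathbb E_{Q_{i,s}}g(w,x)-\mathbb E_{U_i}g(w,x)$. By this independence, Lemmas 18 and 11 give
$$\mathbb E\big[\|\Delta\|^2\mid i,\xi=1\big]\le\kappa^2\ \text{ if }b\ge2,\qquad\mathbb E\|\theta_i(W_t^{j-1})\|^2\le\kappa^2\ \text{ if }i>jm.\tag{4}$$
For $b=1$, the first expectation is at most one.

### 4.2 Decay of Dissipation

Within step $t$, define
$$S_i(u,v)=\mathbb E_{x\sim U_i}\langle g(u,x)-g(v,x),u-v\rangle .$$
The integrand is nonnegative, so its expectation under $Q_{i,s}$ is at most $2S_i(u,v)$. The *dissipation* between two runs is
$$\mathcal E(j,j')=\sum_{t=1}^n\mathcal E_t(j,j'),\qquad\mathcal E_t(j,j')=\frac1k\sum_i\mathbb E\,S_i(W_t^j,W_t^{j'}).$$

For a pair $j<j'$, write $e_t=X_t^{j'}-X_t^j$, $u=W_t^{j'}$ and $v=W_t^j$. Then $\|u-v\|\le\|e_{t-1}\|$. A step *splits* the pair if $\xi=1$ and $j<b\le j'$. In any other step the two runs use the same record $x$ and the same noise, and (1) gives
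$$\|e_t\|^2\le\|u-v\|^2-\gamma\,\langle g(u,x)-g(v,x),u-v\rangle .\tag{5}$$

**Lemma 19.** *For all $j<j'$ and $t\le n$, we have $\mathbb E\|e_t\|^2\le9t^2$ and $(1-p)\gamma\,\mathcal E(j,j')\le9n^2$.*

*Proof.* Write $e_t=e'+R$, where $e'$ is the difference that would result if both runs used the record and noise of run $j$. By (5), retaining its last term only when $\xi=0$,
$$\mathbb E\|e'\|^2\le\mathbb E\|e_{t-1}\|^2-(1-p)\gamma\,\mathcal E_t(j,j').$$
The remainder $R$ vanishes unless the step splits the pair. In that case
$$R=[g(u,x)-g(u,x')]+[g(c,x')-g(c,x)]+\Delta .$$
So $R$ has $L^2$ norm at most $3$, and by induction $e_t$ has $L^2$ norm at most $3t$. Moreover, $\mathbb E\|e_t\|^2\le\mathbb E\|e'\|^2+18(t-1)+9$. Summing over $t$ proves the second claim. ∎

For $0\le l<m$ define
$$D_l=\max_{l\le j<j'\le m}\mathcal E(j,j'),\qquad T_l=D_l+\dots+D_{m-1},$$
and put $T_m=0$. The next lemma is the only place in this section that uses (2).

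**Lemma 20.** *For $1\le j<j'\le m$ and $t\le n$, both $\mathbb E\|e_t\|^2$ and $(1-p)\gamma\,\mathcal E(j,j')$ are at most*
$$p\,\big(38\,T_{j-1}+10n^2\kappa\big).$$

*Proof.* Condition on $s$, on the past, and on values of $i$ and $\xi$ that split the pair. Then $b\ge2$, and
$$e_t=u-v+V,\qquad V=g(v,x)-g(u,x')+Z'-Z.$$

To bound the mean of $V$, compare with the point $o=W_t^{j-1}$:
$$\mathbb EV=\mathbb E_{U_i}[g(v,x)-g(o,x)]-\mathbb E_{Q_{i,s}}[g(u,x')-g(o,x')]-\theta_i(o).$$
Two applications of (2) yield
$$\langle u-v,\mathbb EV\rangle\le S_i(u,o)+2S_i(v,o)+\|u-v\|\,\|\theta_i(o)\| .\tag{6}$$

To bound the second moment, compare with the anchor $c=W_t^{b-2}$:
$$V=[g(v,x)-g(u,x)]+[g(u,x)-g(c,x)]-[g(u,x')-g(c,x')]+\Delta .$$
Cauchy–Schwarz and (1), with $\beta\le2$, yield
$$\mathbb E\|V\|^2\le8S_i(u,v)+24S_i(u,c)+4\,\mathbb E\|\Delta\|^2 .\tag{7}$$

Now remove the conditioning. Each index $i$ in blocks $j+1,\dots,j'$ produces a split with probability $p/k$. Use (6) and (7) on splitting steps and (5) on the others, and sum up to time $t$. By (4) and Lemma 19, the terms containing $\theta_i$ and $\Delta$ contribute at most $pn(6n\kappa+4\kappa^2)\le10pn^2\kappa$. Thus $\mathbb E\|e_t\|^2+(1-p)\gamma\sum_{t'\le t}\mathcal E_{t'}(j,j')$ is at most
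$$p\Big(2\mathcal E(j-1,j')+4\mathcal E(j-1,j)+8\mathcal E(j,j')+24\sum_{b=j+1}^{j'}\mathcal E(b-2,j')+10n^2\kappa\Big).$$
The first three terms total at most $14D_{j-1}\le14T_{j-1}$. The sum over $b$ is at most $\sum_bD_{b-2}\le T_{j-1}$. ∎

### 4.3 The Lower Bound

**Theorem 21.** *Let $k\ge9$ be a perfect square, $\gamma\in(0,1]$, and $0<1-2\nu\le\gamma/160$. Every gradient protocol with gap $\gamma$ and $\varepsilon\le1$ that solves noisy prefix parity, in any dimension, has*
$$n=\Omega\big(k^{-1/4}\,2^{\sqrt k/4}\big)$$
*users. The same bound holds for guessing the last bit of a uniform secret with probability $2/3$.*

*Proof.* It suffices to prove the last statement with the public coins fixed. We have $p/((1-p)\gamma)\le1/159$. Since $T_l$ is nonincreasing in $l$, Lemma 20 implies
$$T_j-T_{j+1}=D_j\le\tfrac14T_{j-1}+n^2\kappa\qquad(1\le j<m).$$
All these quantities are finite by Lemma 19. Backward induction from $T_m=0$ gives
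$$T_j\le\tfrac12T_{j-1}+(2^{m-j+1}-2)\,n^2\kappa .$$
Multiplying by $2^j$ and telescoping, we obtain $T_{m-3}\le8\cdot2^{-m}T_0+16mn^2\kappa$. Lemma 19 also gives $pT_0\le mn^2$. Lemma 20 for the pair $(m-2,m)$ now shows that
$$\mathbb E\|W_n^m-W_n^{m-2}\|^2=O(mn^22^{-m/2}).\tag{8}$$

It remains to take the last step. Let $M(R,w)$ be the law of $w-\nabla f_n(w,x)+Z$ with $x\sim R$. Given $s$ and the past, the true final state has law $M(P_s,W_n^m)$. We change this law twice.

First replace $W_n^m$ by $W_n^{m-2}$. Gradient steps are contractions and the noise is standard Gaussian, so this costs at most $\frac12\|W_n^m-W_n^{m-2}\|$ in total variation.

Then replace $P_s$ by $P_s^{[k-m]}$. This affects only the indices $i>k-m$. By Lemma 18 with $l=k-2m$, it costs at most $\kappa$ in expectation.

A sample from the resulting law is independent of $s_k$. By (8), any decoder therefore guesses $s_k$ with probability at most $\frac12+O(\sqrt m\,n\,2^{-m/4})$. ∎

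For any $\gamma\ge1/\mathrm{poly}(k)$, the choice $p=\gamma/160$ separates this bound from the polynomial bound of Corollary 17(b).

The proof also allows varying noise scales $\sigma_t$, with sensitivity at most $\sigma_t$ at step $t$. After normalizing $\max_t\sigma_t=1$, the only change is a factor $1/\sigma_n$ in the first replacement above. The lower bound then applies to $n\cdot\max_t\sigma_t/\sigma_n$, so polynomially decaying step sizes do not avoid it.

## 5 Applications

### 5.1 Limits of Convex Relaxations

One could try to avoid Theorem 21 by giving a convex program to some other solver and decoding the approximate minimizer it returns. This fails at every constant noise rate.

**Theorem 22.** *Let $\nu\in(0,1/2)$. Let $\mathcal K$ be a nonempty closed convex subset of the unit ball of $\mathbb R^d$, and let each $f(\cdot,x)$ be convex and 1-Lipschitz on $\mathcal K$. Put $F_s=\mathbb E_{P_s}f(\cdot,x)$ and*
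$$\rho=80k\,2^{-\sqrt{\nu k}/2}.$$
*There are secrets $s\ne s'$, differing only in the last bit, and a point of $\mathcal K$ that is $\rho$-optimal for both $F_s$ and $F_{s'}$.*

*Proof.* We may assume $\rho<2$, since otherwise every point is $\rho$-optimal. By Lipschitz extension and Gaussian smoothing [FMTT18, Theorem 33], we may also assume, at an arbitrarily small cost in accuracy, that the losses are convex and differentiable on $\mathbb R^d$ with $\|\nabla f\|\le1$.

Let $H=\frac{1+p}k\sum_i\mathbb E_{U_i}f(\cdot,x)$, and let $B(w,w')=H(w)-H(w')-\langle\nabla H(w'),w-w'\rangle$. On $\mathcal K$ we have $0\le B\le8$. The density of $P_s$ relative to the uniform distribution is $1\pm p$, and $\frac{1-p}{1+p}\ge\nu$. Because each individual loss is convex, it follows that
$$\nu B(w,w')\le F_s(w)-F_s(w')-\langle\nabla F_s(w'),w-w'\rangle\le B(w,w').\tag{9}$$

Set $r=\lceil\sqrt{\nu k}\rceil$ and $J=\lceil k/r\rceil-1\ge1$. Let $F^j$ be the expected loss under $P_s^{[jr]}$. Starting from a fixed $w_0\in\mathcal K$, and breaking ties by a fixed rule, define
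$$w_j\in\arg\min_{w\in\mathcal K}\ \langle\nabla F^j(w_{j-1}),w\rangle+B(w,w_{j-1}).$$
By induction, $w_j$ depends only on $s_{\le jr}$. The error $\theta_j=\nabla F_s(w_{j-1})-\nabla F^j(w_{j-1})$ involves only indices $i>jr$. Lemma 11 therefore gives $\mathbb E_s\|\theta_j\|\le2^{-r/2}$ for uniform $s$.

Let $w^*$ minimize $F_s$ over $\mathcal K$. First-order optimality of $w_j$ gives
$$\langle\nabla F^j(w_{j-1}),w_j-w^*\rangle+B(w_j,w_{j-1})\le B(w^*,w_{j-1})-B(w^*,w_j).$$
Combine this with the upper bound of (9) at $(w_j,w_{j-1})$ and the lower bound at $(w^*,w_{j-1})$:
$$F_s(w_j)-F_s(w^*)+B(w^*,w_j)\le(1-\nu)B(w^*,w_{j-1})+2\|\theta_j\| .$$
Iterating, and using $\nu J\ge\sqrt{\nu k}-3/2$, we obtain
$$\mathbb E_s[F_s(w_J)-F_s(w^*)]\le8e^{-\nu J}+2k\,2^{-r/2}\le38k\,2^{-\sqrt{\nu k}/2}.$$

Since $Jr<k$, two secrets that differ only in the last bit have the same $w_J$. For some such pair, the two nonnegative excess losses sum to at most $76k\,2^{-\sqrt{\nu k}/2}<\rho$. ∎

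By contrast, one bilinear game suffices for any comparison tree, and hence, after the random rounding in Theorem 16, for any SQ algorithm. In the notation of Lemma 15, consider the payoff $\mathbb E_P\langle A_xw',w\rangle$ with both players restricted to $\mathrm{conv}\{v_b\}$. The game is skew-symmetric, so its value is zero. If $P$ follows $a$ with margin $\tau$, the strategy $w=\sum_b\lambda_bv_b$ loses at least $(1-\lambda_a)\tau/k$ against $v_a$. Every $\tau/(3k)$-optimal strategy therefore has $\lambda_a\ge2/3$, and its largest leaf coordinate identifies $a$.

### 5.2 A Matching Upper Bound

**Theorem 23.** *Fix $\nu_0<1/2$. For every $\nu\in[0,\nu_0]$, projected noisy SGD on a suitable convex loss, with $\eta\le1/\beta$, is an $\varepsilon$-contractive protocol that solves noisy prefix parity with $\mathrm{poly}(k)\,2^{O(\sqrt{\nu k})}/\varepsilon^2$ users. There is also a program as in Theorem 22 whose $\rho$-optimal points determine $s$, with $1/\rho=\mathrm{poly}(k)\,2^{O(\sqrt{\nu k})}$.*

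*Proof.* Let $r=\max(1,\lceil\sqrt{\nu k}\rceil)$, $m=\lceil k/r\rceil$ and $\lambda=\frac{1-2\nu}{1+2\nu}$. For $a\in\{0,1\}^k$, let $a^j$ be its prefix of length $\min(jr,k)$. Define
$$\ell_c(x)=\mathbf 1[\,i=|c|,\ y\ne\chi_c(z)\,],\qquad h_a(x)=\sum_{j=1}^m\lambda^j\ell_{a^j}(x).$$
Call $c$ a *$j$-sibling* of $a$ if it extends $a^{j-1}$, has the same length as $a^j$, and differs from $a^j$. For such $c$, put
$$R_x(a,c)=\lambda^j\ell_c(x)-\sum_{l\ge j}\lambda^l\ell_{a^l}(x).$$
At most one term of the sum is nonzero, so $|R_x(a,c)|\le1$. With orthonormal vectors $e_c$, set
$$v_a=\frac1{\sqrt m}\sum_je_{a^j},\qquad u_a(x)=\frac1{\sqrt{m2^r}}\sum_j\ \sum_{j\text{-siblings }c}R_x(a,c)\,e_c .$$
If $b$ first differs from $a$ in block $j$, then
$$m2^{r/2}\,G_x(a,b)=R_x(a,b^j)\le h_b(x)-h_a(x).$$
So this is a scheme of size $k2^r$ with a potential.

Under $P_s$, the mean of $\ell_c$ is $\nu/k$ if $c$ is a prefix of $s$, and $1/(2k)$ otherwise. For a $j$-sibling $c$ of $s$,
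$$\mathbb E_{P_s}R_x(s,c)=\frac{\lambda^j}k\Big(\frac12-\nu\sum_{l=j}^m\lambda^{l-j}\Big)\ge\frac{\lambda^j}k\Big(\frac12-\frac{1+2\nu}4\Big)=\frac{p\lambda^j}{4k}.$$
Hence $s$ wins with margin $\mu=p\lambda^m/(4km2^{r/2})$. Since $\ln(1/\lambda)=O(\nu)$ for $\nu\le\nu_0$, we have $1/\mu=\mathrm{poly}(k)\,2^{O(\sqrt{\nu k})}$. Lemma 14 proves the first claim.

For the second, convexity and item 3 of Lemma 13 give $F_s(w)-F_s(\omega_s)\ge\frac\mu{12}\|w-\omega_s\|$ on $\mathcal K$. Thus every $\mu/25$-optimal point identifies $s$. A translation and constant rescalings give the normalization of Theorem 22. ∎

### 5.3 The Largest Step Size

The gap in Theorem 21 cannot be dropped.

**Proposition 24.** *Every $\varepsilon$-contractive protocol in $\mathbb R^d$ is reproduced exactly, with the same $n$ and $\varepsilon$, by a gradient protocol with gap zero in $\mathbb R^{2d}$.*

*Proof.* Fix $t$ and $x$, and write $\psi=\psi_t(\cdot,x)$. At each point $(u,0)$ prescribe the value $\frac12\|u\|^2$ and the gradient $(u,-\psi(u))$. For $\beta=2$, the hypothesis of Proposition 5 reads
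$$\tfrac12\|u-u'\|^2\ge\tfrac14\big(\|u-u'\|^2+\|\psi(u)-\psi(u')\|^2\big),$$
which holds because $\psi$ is a contraction. Let $f_t(\cdot,x)$ be the resulting function, and let $\pi_t(u,y)=(y,0)$. The update then sends $(u,y)$ to $(0,\psi_t(y,x))$ before noise is added. The second component of the state runs the original protocol. ∎

## A Smooth Convex Interpolation

Proposition 5 appears in [THG17] for finite families. Section 5.3 uses an infinite family, so we include the argument.

*Proof of Proposition 5.* Define
$$L_a(y)=h_a+\langle g_a,y-\omega_a\rangle+\tfrac1{2\beta}\|g_a\|^2,\qquad f_0=\sup_aL_a .$$
At $y_b=\omega_b-g_b/\beta$, the hypothesis gives
$$L_b(y_b)-L_a(y_b)=h_b-h_a-\langle g_a,\omega_b-\omega_a\rangle-\tfrac1{2\beta}\|g_a-g_b\|^2\ge0 .$$
Thus $f_0$ is a proper closed convex function, and $g_b\in\partial f_0(y_b)$.

Its Moreau envelope $f(w)=\min_y\{f_0(y)+\frac\beta2\|w-y\|^2\}$ is convex and $\beta$-smooth. It satisfies $\nabla f(w)=g$ exactly when $g\in\partial f_0(w-g/\beta)$, so $\nabla f(\omega_b)=g_b$. If $\sup_a\|g_a\|$ is finite, it is a Lipschitz constant for $f_0$, and hence for $f$. ∎
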